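# Label Search in Stratified Graphical Models - Recovery Thresholds and Hardness of the Posterior Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable stratified graphical models express context-specific independence through labels on edges. They are learned clique by clique, with a Metropolis search intended to find the labels of highest posterior probability. We determine what this search finds, and how much data it needs, for a clique of $d$ binary variables as $d$ grows. Suppose that the data come from such a model, with cell probabilities within a constant factor of uniform and all unlabeled conditional log odds ratios at least $d^{-4}2^{-d}$ in absolute value. Given $d^{12}8^d$ observations, with high probability the search reaches the true labels within $d^32^d$ iterations and never visits a labeling with a higher score. The base 8 is sharp in the worst case: with $2^{\alpha d}$ observations and $1<\alpha<3$, doubly exponentially many iterations can be necessary. The success of the search is not due to optimization, since the true labels can have doubly exponentially small posterior probability. Moreover, for $2^{\alpha d}$ observations with any rational $\alpha>1$, no polynomial-time algorithm approximates the posterior mode within a factor $\exp(2^{(1-\varepsilon)d})$ for all such models, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the algorithm is told the generating distribution.

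## 1 Introduction

Independence that holds only for particular outcomes of the conditioning variables has been added to Bayesian networks by Boutilier et al. (1996), and to undirected models by Corander (2003) and Højsgaard (2004), among others. Nyman et al. (2014) introduced stratified graphical models (SGMs), in which such statements are labels on edges, and derived the marginal likelihood for a decomposable subclass. Their learning method rests on a subroutine that searches for the best labels of one clique, using the non-reversible Metropolis scheme of Corander et al. (2008). They take a sufficiently long run to find the optimum. They also ask how large a dataset must be for the generating labels to be recovered, and study this by simulation for cliques of three to five variables.

Later work has supplied exact solvers for small problems (Janhunen et al., 2017; Hyttinen et al., 2018) and has removed the decomposability restriction (Nyman et al., 2016). It is recognized that searching over many local structures can overfit; see Pensar et al. (2015), Hyttinen et al. (2018), and *Staged directed acyclic graphs* (2026). We are not aware of a recovery guarantee for the label search, or of a complexity bound for the optimization that it is meant to perform.

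The closest theory concerns other model classes. Chickering (1996) proved that optimizing a Bayesian network score is NP-hard. Chickering et al. (2004) extended this to large samples, using generating distributions with hidden variables; see also Bhattacharyya et al. (2024). Najt et al. (2019) proved hardness and slow mixing results for sampling connected partitions of graphs. On the positive side, Yang et al. (2016) and Zhou and Chang (2023) gave conditions under which the posterior concentrates on the true structure and a Metropolis chain mixes rapidly.

For SGMs we find a different situation. We consider one clique of $d$ binary variables and data from a decomposable SGM, with comparable cell probabilities and a mild lower bound on the dependencies. We prove three things.

1. The search recovers the true labels in time nearly linear in the size of the table once the sample size exceeds $8^d$ by a polynomial factor in $d$. No smaller base than 8 suffices (Theorems 1 and 2).
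2. In the same regime, the true labels can have posterior probability at most $\exp(-2^d/40)$. The search then reports a probability close to one for them and never visits the mode (Theorem 4).
3. The mode cannot be approximated, even very crudely, in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, the time required is doubly exponential in $d$ (Theorem 5).

In the last result the data are a random sample from a known model in the class being fitted. The hard combinatorial problem is thus solved in the course of fitting the sampling noise.

Section 2 defines labelings and the assumptions on the generating distribution. Section 3 gives three estimates for the marginal likelihood. The search is analyzed in Section 4, which also shows that a change of score reduces the required sample size. Section 5 treats the posterior mode, and Section 6 contains closing remarks. The hardness proof is given in Appendix A.

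## 2 Labelings of a Clique

Let $X_1,\dots,X_d$ be binary variables whose underlying graph is complete. A *label* consists of a pair $\{i,j\}$ and an outcome of the other $d-2$ variables. It states that $X_i$ and $X_j$ are independent given that outcome. For a positive distribution, this means that the log odds ratio of the corresponding $2\times2$ table is zero. The number of labels is $S=\binom d2 2^{d-2}$.

A set $L$ of labels is *decomposable* if some node $v$, called a *center*, belongs to all its pairs. The outcomes $y$ of the other variables form the *parent cube*, which has $N=2^{d-1}$ cells. Write $\theta_y=P(X_v=1\mid y)$. A label whose pair contains $v$ is an edge $yy'$ of the parent cube, and it states that $\theta_y=\theta_{y'}$.

The connected components of the cube under the edges in $L$ are the *groups* of $L$. The distribution of the parents and the value of $\theta$ on each group are unrestricted. Hence the labels implied by $L$ are exactly the cube edges with both ends in one group. They form the *closure* $\overline L$.

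**Definition 1.** Labeling. A labeling is a decomposable set $L=\overline L$ that does not contain all $2^{d-2}$ labels of any pair. Its rank $r(L)$ is $N$ minus the number of groups.

Labelings are the maximal regular stratified graphs of Nyman et al. (2014) on one clique, and the rank is the number of parameters removed. A nonempty set of labels has two centers only when all its labels belong to one pair. It is then a matching in either parent cube, so closure and rank do not depend on the center.

**Definition 2.** Separated distribution. Let $K\ge1$ and $0<\beta\le1$. A distribution $p$ on $\{0,1\}^d$ is $(K,\beta)$-separated, with true labeling $L^*$, if

1. $K^{-1}2^{-d}\le p(x)\le K2^{-d}$ for every $x$;
2. the log odds ratio is zero for each label in the labeling $L^*$, and has absolute value at least $\beta$ for every other label.

Labels outside $L^*$ are called *false*. Throughout, $K$ is fixed and $d$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $K$. An event holds *with high probability* if its probability tends to one as $d\to\infty$. Logarithms are natural.

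All our negative results use the following family. Take $d$ as center, let $H$ be a proper subset of the parent cube, and let $|y|$ be the number of ones in $y$. Define $p_H$ by

$$
P(y)=\frac1N\Big(1+\frac{(-1)^{|y|}}d\Big),\qquad
\theta_y=\begin{cases}1/2,& y\in H,\\ 1/4,& y\notin H,\ |y|\text{ even},\\ 3/4,& y\notin H,\ |y|\text{ odd}.\end{cases}
$$

A label whose pair contains the center has log odds ratio zero if both its ends lie in $H$. Otherwise its log odds ratio has absolute value at least $\log 3$. Any other label has log odds ratio $\pm2\log\frac{d+1}{d-1}$ plus a number from a fixed finite set. Consequently $p_H$ is $(3,1/d)$-separated for large $d$, and its true labeling consists of the cube edges inside $H$.

## 3 Comparing the Marginal Likelihoods of Labelings

Let $\mathbf X$ consist of $n$ independent observations from a $(K,\beta)$-separated distribution, and let $n(x)$ be the count of outcome $x$. Put

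$$m=n/N,\qquad \lambda=\tfrac12\log m .$$

For a set $B$ of parent cells, let $n_B$ be the number of observations with parents in $B$. Let $a_B$ be the number of these in which the center equals 1. Define

$$W_B=n_B+2|B|,\qquad t_B=(a_B+|B|)/W_B .$$

With the hyperparameters of Nyman et al. (2014), the marginal likelihood $P(\mathbf X\mid L)$ is a factor for the parents, which does not depend on the groups, times $\prod_B e^{\phi(B)}$. The product is over the groups, and

$$e^{\phi(B)}=\frac{\operatorname{Beta}(a_B+|B|,\;n_B-a_B+|B|)}{\operatorname{Beta}(|B|,|B|)} .$$

The value is the same for all centers of $L$. The prior on labelings is uniform, so the posterior is proportional to $e^{s(L)}$, where $s(L)=\log P(\mathbf X\mid L)$ is the *score*.

In this section we assume that

$$m\ge d,\qquad m\beta^2\ge C_0\,d\lambda, \tag{1}$$

where $C_0=C_0(K)$ is sufficiently large. Let $\mathcal E$ be the event that, for every $x$, both $n(x)$ and $n(x)+1$ are within a factor $e^{\beta/16}$ of $np(x)$. Chernoff's inequality gives

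$$P(\mathcal E^c)\le2^{d+1}e^{-cm\beta^2}\le2^{-d}.$$

On $\mathcal E$ we have $cm|B|\le W_B\le Cm|B|$ and $c\le t_B\le1-c$, for every center and every nonempty $B$. Write $\operatorname{kl}(t,\theta)$ for the Kullback–Leibler divergence between Bernoulli distributions.

**Lemma 1.** Let $L'\subseteq L$ be labelings and put $j=r(L)-r(L')$. On $\mathcal E$,

$$s(L')-s(L)=G-j\lambda+O(j),\qquad G=\sum_{B'}W_{B'}\operatorname{kl}(t_{B'},t_B)\ge0 .$$

The sum is over the groups $B'$ of $L'$, and $B$ is the group of $L$ containing $B'$.

*Proof.* Use a center of $L$. With $h$ the binary entropy, Stirling's formula gives

$$\phi(B)=|B|\log4-W_Bh(t_B)-\lambda+O(1). \tag{2}$$

Groups common to $L$ and $L'$ cancel exactly. At most $j$ groups of $L$ are split, into at most $2j$ pieces in total, so the error terms contribute $O(j)$. Since $t_B$ is the weighted mean of the $t_{B'}$, the entropy terms add up to $G$. $\square$

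The next lemma shows that removing all false labels always improves the score.

**Lemma 2.** For every labeling $L$, the set $L\cap L^*$ is a labeling. If $L\not\subseteq L^*$, then $j=r(L)-r(L\cap L^*)\ge1$, and on $\mathcal E$

$$s(L\cap L^*)-s(L)\ge cjm\beta^2/d\ge2j\lambda .$$

If $L$ is the closure of a labeling $L'\subseteq L^*$ together with one false label, then $L\cap L^*=L'$.

*Proof.* Use a center of $L$. The true value of $\theta$ is constant on each group of $L\cap L^*$. An edge inside such a group therefore lies in $L^*$, and it also lies in $L$. So $L\cap L^*$ is closed and is a labeling. This also gives $j\ge1$ when $L\not\subseteq L^*$.

The set $L\setminus L^*$ contains at least $j$ edges. At least $j/d$ of them have the same direction and hence are disjoint. Let $yy'$ be one of these, and let $B'(y)$ denote the group of $y$ in $L\cap L^*$. On $\mathcal E$, the logit of $t_{B'(y)}$ is within $\beta/8$ of the logit of $\theta_y$. Hence $|t_{B'(y)}-t_{B'(y')}|\ge c\beta$.

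Write $G$ as the sum over cells $\sum_yW_{\{y\}}\operatorname{kl}(t_{B'(y)},t_{B(y)})$. Since $B(y)=B(y')$, Pinsker's inequality shows that $y$ and $y'$ together contribute at least $cm\beta^2$. Thus $G\ge cjm\beta^2/d$, and the inequalities follow from Lemma 1 and (1).

For the last assertion, a false label joins two groups of $L'$ with different values of $\theta$. All edges between these two groups are false. $\square$

Removing true labels lowers the score with high probability, provided that the labels are chosen without looking at the data.

**Lemma 3.** Assume also that $m\ge N\lambda$. Let $L'\subsetneq L\subseteq L^*$ be fixed labelings, and put $j=r(L)-r(L')$. Then

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\min\big(1,e^{s(L')-s(L)}\big)\Big]\le\rho^{\,j},\qquad\text{where }\rho=C\lambda^2e^{-\lambda}.$$

*Proof.* Use a center of $L^*$ and condition on the parent counts. For each of the at most $2j$ pieces $B'$ of the split groups, let $\theta$ be its true value and put

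$$Y_{B'}=n_{B'}\operatorname{kl}(a_{B'}/n_{B'},\theta),$$

with $Y_{B'}=0$ if $n_{B'}=0$. These variables are independent. Chernoff's inequality gives $P(Y_{B'}\ge g)\le2e^{-g}$, and integrating this bound yields

$$\mathbb E\,e^{(1-2/\lambda)Y_{B'}}\le\lambda .$$

On $\mathcal E$ we have $|t_{B'}-a_{B'}/n_{B'}|\le C/m$ and $W_{B'}\le(1+C/m)n_{B'}\le CmN$. The function $t\mapsto\operatorname{kl}(t,\theta)^{1/2}$ is Lipschitz, uniformly for $t,\theta\in[c,1-c]$. Using $(u+v)^2\le(1+1/\lambda)u^2+(1+\lambda)v^2$, we obtain

$$W_{B'}\operatorname{kl}(t_{B'},\theta)\le(1+2/\lambda)Y_{B'}+C\lambda N/m .$$

Replacing the weighted mean $t_B$ of a split group by its true value can only increase $G$. By Lemma 1, on $\mathcal E$,

$$s(L')-s(L)\le(1+2/\lambda)\sum_{B'}Y_{B'}-j\lambda+Cj .$$

Now apply $\min(1,e^u)\le e^{\sigma u}$ with $\sigma=1-4/\lambda$. Since $\sigma(1+2/\lambda)\le1-2/\lambda$, the expectation is at most $\lambda^{2j}e^{-j\lambda+Cj}$. $\square$

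## 4 Sample Size Required by the Label Search

We study Algorithm 1 of Nyman et al. (2014) as published, together with its acceptance rule.

**Algorithm 1.** Label search. Start from the empty labeling. One iteration from the labeling $L$ proceeds as follows.

1. If $L$ is empty, choose to add a label. Otherwise choose between adding and deleting with equal probabilities.
2. Delete a uniformly chosen label of $L$, or add a label chosen uniformly among the new labels that preserve decomposability. Let $L'$ be the closure of the result.
3. If $L'$ is not a labeling, return to step 1.
4. Move to $L'$ with probability $\min(1,e^{s(L')-s(L)})$.

Let $\mathcal M_T$ be the set of labelings visited in the first $T$ iterations. The search returns the member of $\mathcal M_T$ with the highest score. It estimates the posterior probability of $L\in\mathcal M_T$ by

$$\hat P_T(L)=e^{s(L)}\Big/\sum_{L'\in\mathcal M_T}e^{s(L')}.$$

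If a label lies on a cycle of $L$, deleting it has no effect, because the closure restores it. A cycle also uses at least two directions and therefore fixes the center. Hence **a cycle of labels, once formed, is never lost**. The chain is not irreducible, so the consistency theorem of Corander et al. (2008) does not apply to it. The same property protects the search from overfitting.

**Theorem 1.** Let the generating distribution be $(K,\beta)$-separated with $\beta\ge d^{-4}2^{-d}$, and let $n\ge d^{12}8^d$. With probability at least $1-C/d$ over the data and the search,

$$L^*\in\mathcal M_T\quad\text{and}\quad\hat P_T(L^*)\ge1-C/d\qquad\text{for all }T\ge d^32^d .$$

In particular, the search returns $L^*$ at all these times.

*Proof.* We have $m\ge d^{12}4^d$. The function $m/\log m$ is increasing and $(\log m)^2/\sqrt m$ is decreasing in this range. Therefore (1) and $m\ge N\lambda$ hold, and

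$$e^{-2\lambda}\le\rho\le Cd^{-4}2^{-d},\qquad Se^{-2\lambda}\le1/d. \tag{3}$$

Put $T_0=d^32^d$. We first follow the search until it reaches $L^*$.

Define an *ideal chain* that uses the same proposal mechanism, but accepts a candidate exactly when it strictly contains the current labeling and is contained in $L^*$. Its path and its candidates are independent of the data. Let $\tau$ be the time at which it reaches $L^*$. In each iteration, any given missing label of $L^*$ is proposed and added with probability at least $1/(2S)$. Hence

$$P(\tau>T_0)\le Se^{-T_0/(2S)}\le Se^{-4d}\le2^{-d}.$$

Drive both chains by the same proposal randomness, and use independent uniform variables in step 4. Consider an iteration of the ideal chain up to time $\min(\tau,T_0)$, with current labeling $L$ and candidate $L'$. Call it *bad* in either of these cases:

- (a) $L'\subsetneq L$ or $L'\not\subseteq L^*$, and step 4 would accept $L'$;
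- (b) $L\subsetneq L'\subseteq L^*$ and $s(L')-s(L)<\log d$.

Condition on the ideal path and its candidates. By Lemmas 2 and 3, the probability that $\mathcal E$ holds and a given iteration is bad of type (a) is at most $\rho$. By Lemma 3 and Markov's inequality, the corresponding bound for type (b) is $d\rho$. At most $N$ iterations can be of the second kind, since each raises the rank. The probability that $\mathcal E$ holds and some iteration is bad is thus at most

$$T_0\rho+Nd\rho\le C/d .$$

If $\tau\le T_0$ and no iteration is bad, the search coincides with the ideal chain until time $\tau$. Each move then raises the score by at least $\log d$. The labelings visited before $L^*$ therefore satisfy

$$\sum_L e^{s(L)-s(L^*)}\le\sum_{i\ge1}d^{-i}\le2/d. \tag{4}$$

We next bound the weight of everything that can be visited afterwards. Let $L^\circ$ be the set of labels lying on cycles of $L^*$. Every later labeling $L$ contains $L^\circ$. Thus $L\cap L^*=L^*\setminus J$ for a set $J$ of bridges of $L^*$. There are at most $N$ bridges, and removing any set $J$ of them gives a labeling of rank $r(L^*)-|J|$. Put

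$$Z=\sum_{J\ne\emptyset}\min\big(1,e^{s(L^*\setminus J)-s(L^*)}\big).$$

By Lemma 3, $\mathbb E[\mathbf 1_{\mathcal E}Z]\le(1+\rho)^N-1\le Cd^{-4}$. So $Z\le1/d$ except with probability $Cd^{-3}$, and the minima in $Z$ can then be dropped.

For a given $J$, a labeling $L$ with $L\cap L^*=L^*\setminus J$ and rank $r(L^*\setminus J)+j$ is the closure of $L^*\setminus J$ and $j$ further labels. There are at most $S^j$ such labelings. Lemma 2 and (3) give

$$\sum_{L\supseteq L^\circ}e^{s(L)-s(L^*)}\le(1+Z)\sum_{j\ge0}\big(Se^{-2\lambda}\big)^j\le1+C/d. \tag{5}$$

Together, (4) and (5) bound the denominator of $\hat P_T(L^*)$ for all $T\ge T_0$. $\square$

Below the sample size $8^d$, the running time can change from nearly linear in the size of the table to doubly exponential in $d$.

**Theorem 2.** Fix $1<\alpha<3$ and $0<\delta<\min\{\alpha-1,(3-\alpha)/2\}$, and let $n=\lceil2^{\alpha d}\rceil$. There is a $(3,1/d)$-separated distribution for which, with high probability, the search does not visit $L^*$ in its first $\exp(2^{\delta d})$ iterations.

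*Proof.* Take $p_H$ with $H=\{y: y_2+\dots+y_{d-1}\text{ is even}\}$. Then $L^*$ is a matching of $N/4$ edges in the first direction. Condition (1) holds. Fix data in $\mathcal E$, and stop the search if it accepts a false label. By Lemma 2, this has probability at most $\exp(-cm/d^3)$ in each iteration.

Until then, let $k$ be the number of labels of $L^*$ missing from the current labeling. Initially $k=N/4$. Suppose that $k<N/4$. A deletion always yields a labeling, so step 3 multiplies the probability of each valid proposal by a factor between 1 and 2.

Every current label is a bridge. By Lemma 1 and $G\ge0$, an iteration increases $k$ by one with probability at least $c_1/\sqrt m$, for a constant $c_1>0$. At least $N/2$ labels are available for addition, so it decreases $k$ by one with probability at most $2k/N$.

Put $k_0=\lfloor c_1N/(4\sqrt m)\rfloor$. For $0<k\le k_0$, an increase is at least twice as likely as a decrease. Hence $2^{-k}$ is a supermartingale in this range. Each excursion starting at $k_0-1$ reaches $0$ before $k_0$ with probability at most $2^{1-k_0}$. The probability of visiting $L^*$ within $T$ iterations is therefore at most

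$$P(\mathcal E^c)+T\big(2^{1-k_0}+e^{-cm/d^3}\big).$$

Here $k_0$ has order $2^{(3-\alpha)d/2}$ and $m$ has order $2^{(\alpha-1)d}$. The bound tends to zero for $T=\exp(2^{\delta d})$. $\square$

The threshold has a simple explanation. A true merger of two groups gains a Bayes factor of order $\sqrt m$, and about $N$ mergers must be held in place at once. This requires $m\approx N^2$, that is, $n\approx N^3$. The threshold belongs to the method: on $\mathcal E$, comparing each empirical log odds ratio with $\beta/2$ already identifies $L^*$. A larger reward for merging removes most of the gap.

**Theorem 3.** In Algorithm 1 and in $\hat P_T$, replace $s(L)$ by the maximized log-likelihood of $L$ plus $d\cdot r(L)$. Then the conclusion of Theorem 1 holds for every $(K,\beta)$-separated distribution whenever $n\ge Cd^22^d/\beta^2$.

*Proof.* Redefine $W_B=n_B$, $t_B=a_B/n_B$ and $\lambda=d$. Then (1) holds, and Lemma 1 holds with no error term. The proof of Lemma 2 is unchanged. In Lemma 3 we now have $W_{B'}\operatorname{kl}(t_{B'},\theta)=Y_{B'}$, so the assumption $m\ge N\lambda$ is not needed. Finally, $\rho=Cd^2e^{-d}$ satisfies (3). The proof of Theorem 1 uses nothing else about the score. $\square$

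## 5 The Posterior Mode

We return to the marginal likelihood and consider data from $p_H$, with $m\ge d^4$ and $|H|\to\infty$. Condition (1) then holds. On $\mathcal E$, Lemma 2 places every posterior mode inside $L^*$. The labelings contained in $L^*$ correspond to the partitions $\Pi$ of $H$ into connected sets, which we call blocks.

For $y\in H$, define the standardized noise $\xi_y=\big(n(y,1)-n(y,0)\big)/\sqrt m$. With $\bar\xi_B$ the mean over $B$, put

$$\operatorname{cost}(\Pi)=\sum_{B\in\Pi}\sum_{y\in B}(\xi_y-\bar\xi_B)^2+|\Pi|\log m .$$

For a finite nonempty set $A\subset\mathbb R$, let $V(A)=\mathbb E\operatorname{dist}(\xi,A)^2$, where $\xi$ is standard normal.

**Lemma 4.** With high probability, $\sum_{y\in H}\xi_y^4\le4|H|$ and, uniformly over labelings $L\subseteq L^*$,

$$-2s(L)=s_0+(1+o(1))\operatorname{cost}(\Pi)+o(|H|), \tag{6}$$

where $s_0$ does not depend on $L$. Further, let $R\to\infty$. There is a sequence $\epsilon_d\to0$ such that each fixed $Q\subseteq H$ with $R$ cells satisfies, with probability at least $1-\epsilon_d$,

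$$\sup_A\bigg|\Big(\frac1R\sum_{y\in Q}\operatorname{dist}(\xi_y,A)^2\Big)^{1/2}-V(A)^{1/2}\bigg|\le\epsilon_d. \tag{7}$$

*Proof.* With high probability, all parent counts equal $m(1+O(1/d))$. Given such counts, the $\xi_y$ are independent normalized sums of random signs. They converge in distribution to the standard normal, uniformly in $y$. Their second and fourth moments converge to 1 and 3, and their eighth moments are bounded. The first claim follows from Chebyshev's inequality.

In the same way, the empirical distribution function and second moment on $Q$ converge in probability, uniformly in $Q$. This gives convergence in quadratic Wasserstein distance. That distance bounds the left side of (7), because $\operatorname{dist}(\cdot,A)$ is 1-Lipschitz.

On $\mathcal E$, every $B\subseteq H$ has $W_B=m|B|(1+O(1/d))$ and $t_B=\frac12+O(1/d)$. Also $2W_B(t_B-\frac12)=\sqrt m\,|B|\bar\xi_B$. Hence

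$$W_B\big(\log2-h(t_B)\big)=(1+o(1))\,2W_B(t_B-\tfrac12)^2=(1+o(1))\,|B|\bar\xi_B^2/2 .$$

Insert this in (2), sum over the blocks, and use

$$\sum_B|B|\bar\xi_B^2=\sum_{y\in H}\xi_y^2-\sum_B\sum_{y\in B}(\xi_y-\bar\xi_B)^2\le2|H|.$$

This proves (6). $\square$

By the Cauchy–Schwarz inequality, the fourth moment bound also gives

$$\sum_{y\in U}(1+\xi_y^2)\le3\sqrt{|U|\,|H|}\qquad\text{for every }U\subseteq H. \tag{8}$$

Inside a subcube, connectivity hardly restricts how three blocks can share the cells. The following construction adapts the familiar use of Hamming codes for connected domination in hypercubes; see Griggs (2021).

**Lemma 5.** For large $k$, the cube $\{0,1\}^k$ contains disjoint connected sets $D_1,D_2,D_3$, of total size $O(2^k/k)$, such that every other cell has a neighbor in each of them.

*Proof.* Choose $\ell$ with $k/4<2^\ell\le k/2$. Write a cell as $(u,w)$, where the $2^\ell$ coordinates of $u$ are indexed by $\mathbb F_2^\ell$. Let $\psi(u)$ be the sum of the indices at which $u$ equals 1. Choose distinct $\sigma_1,\sigma_2,\sigma_3\in\mathbb F_2^\ell$ and distinct $w_1,w_2,w_3$, and put

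$$D_i=\{(u,w):w=w_i\}\cup\{(u,w):\psi(u)=\sigma_i,\ w\notin\{w_1,w_2,w_3\}\}.$$

These sets are disjoint and have the stated size. Each is connected, because a cube of dimension at least three stays connected when two vertices are removed. From any other cell, flipping the coordinate indexed by $\psi(u)+\sigma_i$ leads into $D_i$. $\square$

It follows that any assignment of the remaining cells to $D_1,D_2,D_3$ produces three connected blocks. This is enough to separate the posterior from its estimate.

**Theorem 4.** Let $H=\{y:y_1=0\}$, and let the data come from $p_H$ with $d^{12}8^d\le n\le\exp(2^d/20)$. With high probability,

$$P(L^*\mid\mathbf X)\le\exp(-2^d/40),\qquad\text{while}\qquad\hat P_T(L^*)\ge1-C/d\ \text{ for all }T\ge d^32^d,$$

and the search never visits a posterior mode.

*Proof.* The true partition of $H$ has one block and cost $(1+o(1))|H|+\log m$.

Associate the three points of $A=\{-\sqrt{2/\pi},0,\sqrt{2/\pi}\}$ with the sets of Lemma 5 in the cube $H$. Assign every other cell $y$ to the set whose point is nearest to $\xi_y$. The two nonzero points alone give $V(A)\le1-2/\pi$. By (7) and (8), this partition has cost at most $(1-2/\pi+o(1))|H|+3\log m$.

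By (6), its score exceeds $s(L^*)$ by at least

$$(1/\pi-o(1))2^{d-2}-\log m\ge2^d/40 .$$

The remaining assertions follow from Theorem 1. $\square$

Making the chain irreducible would not give an efficient way to find the mode, nor would any other change of algorithm. Recall that the randomized exponential time hypothesis states that no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $2^{o(\nu)}$.

**Theorem 5.** Fix a rational $\alpha>1$ and $0<\varepsilon<1$. Consider a randomized algorithm that receives $H$ and $n=\lceil2^{\alpha d}\rceil$ independent observations from $p_H$. Suppose that, for all large $d$ and all $H$, it returns with probability at least $1/2$ a labeling $L$ satisfying

$$P(L\mid\mathbf X)\ge\exp\big(-2^{(1-\varepsilon)d}\big)\max_{L'}P(L'\mid\mathbf X).$$

1. If the algorithm runs in time polynomial in $n$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
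2. There is $\delta=\delta(\alpha,\varepsilon)>0$ such that, if the algorithm runs in time $2^{2^{\delta d}}$, then the randomized exponential time hypothesis is false.

*Proof.* See Appendix A. $\square$

For comparison, Lemma 1 shows that with high probability the empty labeling is within a factor $\exp(O(\alpha d2^d))$ of the mode. Exhaustive search finds the mode in time $2^{O(d2^d)}$. The approximation factor in Theorem 5 is therefore close to what is achieved without any labels, and the doubly exponential form of the time bound cannot be improved.

## 6 Discussion

For separated distributions, finding the generating labels and maximizing the posterior are different tasks. The label search accomplishes the first, with a worst-case sample size threshold of $8^{(1+o(1))d}$. It merges groups in an order that is essentially independent of the noise, and the cycles that it forms prevent it from fitting the noise afterwards. Exact optimization is intractable under standard assumptions, and by Theorem 4 it can replace a correct answer with a wrong one. The estimates $\hat P_T$ should accordingly not be read as posterior probabilities.

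Our results are asymptotic in the clique size. The polynomial factors have not been optimized and do not give numerical sample sizes for small cliques. We have treated one clique of binary variables, and have not analyzed the outer search over underlying graphs. The lower bound in Theorem 2 uses a true labeling made of bridges. It remains open whether the original search reaches the truth with much less data when all true groups are large subcubes.

## Appendix A

Proof of Theorem 5.

We use two published results.

*Gap coloring.* There are constants $\Delta$ and $\gamma>0$ for which the following problem is NP-hard. Given a graph of maximum degree at most $\Delta$, distinguish whether it is 3-colorable, or every assignment of three colors leaves at least a fraction $\gamma$ of its edges monochromatic. This is a consequence of the PCP theorem (Arora et al., 1998); see Petrank (1994), and Bogdanov et al. (2002) for a reduction with bounded degree.

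*Uniqueness of quantizers.* For a log-concave density on the line, the set of at most three points minimizing the expected squared distance is unique and has three elements (Kieffer, 1983; Graf and Luschgy, 2000, Section 5). By symmetry, the minimizer of $V$ is $A^*=\{-a,0,a\}$ for some $a>0$. Put $V^*=V(A^*)<1$.

Color the real line by the three intervals $(-\infty,-a/2]$, $(-a/2,a/2)$ and $[a/2,\infty)$. There is $0<\eta\le1-V^*$ such that

$$V(\{u_1,u_2,u_3\})\ge V^*+\eta\quad\text{whenever $u_1$ and $u_2$ have the same color.} \tag{9}$$

Indeed, suppose that a sequence of such triples had values tending to $V^*$. Pass to a limit in $[-\infty,\infty]^3$. By Fatou's lemma, the finite limit points form a minimizer, so they form $A^*$. This is impossible, since the points of $A^*$ lie in the interiors of different intervals.

The reduction represents each edge of a graph by small subcubes that can be entered only through three cells. Fitting the noise well in such a subcube forces the three entering blocks to have means close to $-a$, $0$ and $a$. These means then give a coloring.

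**Construction.** Let $\Gamma$ be an instance of gap coloring with $e$ edges and no isolated vertices, where $e$ is large. Fix an integer $q\ge48/(\gamma\eta)$. Put $d=\lceil\kappa\log_2e\rceil$, where the integer constant $\kappa$ is chosen below. Let $R=2^k$ be a power of two with

$$\tfrac12\log m\le R\le\log m .$$

Thus $R$ has order $d$ and $k=O(\log d)$. From here on, constants may depend on $\alpha$.

Introduce one *terminal* for each vertex and each edge of $\Gamma$. For each edge introduce $q$ *modules*. Each of them is attached to three terminals: those of the two endpoints and that of the edge itself. A module consists of a $k$-dimensional subcube, its *core*, and three paths, its *wires*. In each core take the sets $D_1,D_2,D_3$ of Lemma 5, and choose cells $g_i\in D_i$. The $i$th wire joins the $i$th terminal of the module to $g_i$.

We place these objects in a cube with coordinates $(x,z,g,f,\varphi,\chi)$, where

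$$g\in\{0,1\}^k,\qquad f\in\{0,1\}^{q\Delta},\qquad\varphi\in\{0,1\}^2,\qquad\chi\in\{0,1\}^3 .$$

Give the terminals $v$ distinct even-weight addresses $x_v$, and the modules $\mu$ distinct even-weight addresses $z_\mu$, all of length $O(\log e)$. Terminal $v$ is the cell $(x_v,0,0,0,00,0)$. The core of $\mu$ consists of the cells $(0,z_\mu,g,0,11,0)$.

Number the wires at each terminal. Suppose that wire number $j$ at $v$ is the $i$th wire of $\mu$. It leaves $v$ and makes the following changes, one bit at a time.

1. Set bit $j$ of $f$.
2. Change $z$ from $0$ to $z_\mu$.
3. Change $\varphi$ from $00$ to $10$, and then to $11$.
4. Set bit $i$ of $\chi$.
5. Change $(x,g,f)$ to $(0,g_i,0)$.

Its last cell is adjacent to the core cell $g_i$. The three wires of a module are disjoint from each other and from the core.

Cells of different modules are at distance at least two. To see this, note that a wire cell with $\varphi\in\{00,10\}$ carries a pair $(x,f)$ identifying its wire. A cell with $\varphi\in\{10,11\}$ carries the address $z_\mu$ identifying its module. Different identifiers of either kind differ in at least two bits, as do $00$ and $11$. Moreover, a module cell adjacent to terminal $v$ must have $\varphi=00$ and $x=x_v$, so it lies on a wire of $v$. Thus a path within the construction can leave a module only through one of its three terminals.

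The construction uses $b=O(\log e)+k$ coordinates, and each wire has at most $b+6$ cells. Given any $0<\zeta<\varepsilon$, we can choose $\kappa$ so that $b\le\zeta d$ for large $e$. Place one copy of the construction at each even-weight outcome of the remaining $d-1-b$ parent coordinates. Different copies are not adjacent. Let $H$ be their union, and let $M$ be the total number of core cells. Then

$$M\le|H|\le(1+C\zeta)M,\qquad M\ge2^{d-2-b},\qquad 2^{(1-\varepsilon)d}=o(M), \tag{10}$$

where $C$ does not depend on $\zeta$. Both $2^d$ and $n$ are polynomial in $e$.

Draw the data from $p_H$. Call a core *good* if it satisfies (7). By Lemma 4 and Markov's inequality, with high probability all but a fraction $o(1)$ of the cores are good, and $\mathcal E$, (6) and (8) hold. We assume these events from now on.

**Colorable graphs.** Suppose that $\Gamma$ is 3-colorable. Assign points $u_v\in A^*$ to the vertex terminals according to a proper coloring. Give each edge terminal the point not used by its endpoints. Every module then sees all three points of $A^*$.

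Form one block for each terminal $v$ in each copy. It contains $v$, its wires, and the sets $D_i$ to which these wires lead. Assign each remaining core cell $y$ to that terminal of its module whose point is nearest to $\xi_y$. All blocks are connected by Lemma 5. Call this partition $\Pi_0$.

The sum of squares of a block about its mean is at most its sum of squares about $u_v$. By (7), the freely assigned cells of good cores contribute at most $(V^*+o(1))M$. The other cells are the terminals, the wires, the sets $D_i$, and the cores that are not good. They number at most $(C\zeta+o(1))M$, so by (8) they contribute at most $(C\sqrt\zeta+o(1))M$.

Each copy has at most $3e$ terminals and exactly $qe$ modules. Since $\log m\le2R$, the term $|\Pi_0|\log m$ is at most $6M/q\le\gamma\eta M/8$. Choose $\zeta$ so small that $C\sqrt\zeta\le\gamma\eta/8$, and fix $\kappa$ accordingly. Then

$$\operatorname{cost}(\Pi_0)\le\big(V^*+\gamma\eta/4+o(1)\big)M. \tag{11}$$

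**Graphs far from colorable.** Suppose that every coloring of $\Gamma$ leaves at least a fraction $\gamma$ of the edges monochromatic. Let $\Pi$ be any partition of $H$ into connected blocks. Give each terminal the mean of its block, and give it the color of that mean. In each copy, at least a fraction $\gamma$ of the modules have two terminals of the same color.

We charge a separate part of the cost to each module with a good core.

If a block without terminals meets the module, that block lies entirely inside the module. Charge its penalty $\log m\ge R\ge(V^*+\eta)R$ to the module.

Otherwise, every cell of the core shares a block with one of the three terminals of the module. Let $A$ be the set of their means. The core cells contribute at least $\sum_y\operatorname{dist}(\xi_y,A)^2$ to the sum of squares. By (7), this is at least $(V^*-o(1))R$. If two of the terminals have the same color, (9) improves the bound to $(V^*+\eta-o(1))R$.

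Adding the charges gives, simultaneously for all $\Pi$,

$$\operatorname{cost}(\Pi)\ge\big(V^*+\gamma\eta-o(1)\big)M. \tag{12}$$

**The decision procedure.** Given $\Gamma$, construct $H$, draw the data, and run the assumed algorithm to obtain a labeling $L$. Let $\Pi$ be the partition of $H$ given by $L\cap L^*$. Fix a rational number $v_0$ strictly between $V^*+\gamma\eta/4$ and $V^*+\gamma\eta$. Declare $\Gamma$ colorable if $\operatorname{cost}(\Pi)\le v_0M$. Apart from the call to the algorithm, this takes time polynomial in $e$.

Suppose that $\Gamma$ is colorable and the algorithm succeeds. By Lemma 2 and (10),

$$s(L\cap L^*)\ge s(L)\ge\max_{L'}s(L')-o(M).$$

Equations (6) and (11) then give $\operatorname{cost}(\Pi)\le(V^*+\gamma\eta/4+o(1))M$. So a colorable graph is accepted with probability at least $1/2-o(1)$. By (12), a graph of the second kind is accepted with probability $o(1)$. Repetition gives a bounded-error algorithm for gap coloring, which proves the first assertion.

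For the second, compose this procedure with the polynomial reduction from 3-SAT to gap coloring. A formula with $\nu$ variables leads to $2^d\le\nu^{C_1}$, where $C_1$ depends only on $\alpha$ and $\varepsilon$. With $\delta=1/(2C_1)$, running time $2^{2^{\delta d}}$ would decide 3-SAT in randomized time $2^{O(\sqrt\nu)}$. This contradicts the randomized exponential time hypothesis. $\square$
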